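\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HM}{\mathbb{H}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\ske}{\mathsf{skew}}
\newcommand{\vect}{\mathsf{vec}}
\newcommand{\diag}{\mathsf{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{\mathsf{Re}}}
\renewcommand{\Im}{\operatorname{\mathsf{Im}}}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Two-sided bounds and complexity of the structured normwise condition numbers of symmetric algebraic Riccati equations}
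\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We study the structured normwise condition numbers $\kappa_1$ and $\kappa_2$ that Diao, Liu and Qiao defined for continuous-time and discrete-time Riccati equations with semidefinite coefficients $G$ and $Q$. Both are characterized exactly for all stabilizable and detectable data with nonzero solution. For $\kappa_2$ we give an upper bound, obtained by convex minimization, which never exceeds theirs. When $G$ and $Q$ are definite it is within a factor $8/7$ of $\kappa_2$, where $\sqrt6$ was the earlier guarantee. If only $m\le5$ of the six real blocks of the data are perturbed, the factor is $(m/\sqrt2)\sin(\pi/2m)$, and this is best possible. For singular coefficients the published expression for $\kappa_1$ is only an upper bound. With the usual weights it is too large by a factor of at most $\sqrt3$, which is also best possible. Finally, for rational input that includes the solution, both condition numbers are computable in polynomial time when the nullities of $G$ and $Q$ are bounded. Without this restriction, for the continuous-time equation, both are NP-hard to approximate within some constant factor.
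\end{quote}

{\small {\bf Keywords:} Algebraic Riccati equation, structured condition number, tangent cone, semidefinite relaxation, NP-hardness.}

\section{Introduction}

Linear-quadratic control leads to the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{care}
Q+A^HX+XA-XGX=0
\end{equation}
and to the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
Y-A^HY(I+GY)^{-1}A-Q=0 ,
\end{equation}
where $A\in\C^{n\times n}$ and $G,Q$ are Hermitian positive semidefinite (p.s.d.). Suppose that $(A,G)$ is stabilizable and $(A,Q)$ is detectable, in the continuous or discrete sense as appropriate. Then the equation has exactly one p.s.d.\ solution. This solution is stabilizing and depends smoothly on the data \cite{LR,Sun98}. We call the data \emph{admissible} if these assumptions hold and the solution is nonzero. In applications $G=BR^{-1}B^H$ and $Q=C^HC$ are often singular.

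The conditioning of these equations was studied by Byers \cite{Byers} and by Kenney and Hewer \cite{KH}. Sun \cite{Sun02} derived expressions in the Frobenius norm. Zhou et al.\ \cite{Zhou} bounded, within a factor $\sqrt3$, the condition number in which each coefficient has its own tolerance. Konstantinov et al.\ \cite{KGMP} developed improved first order bounds for general matrix equations. Recent work such as \cite{NBS} concerns bounds for finite perturbations.

Diao, Liu and Qiao \cite{DLQ} split the data into six real blocks and admit only perturbations that keep $G$ and $Q$ p.s.d. Combining the sizes of the blocks in the Euclidean norm gives a condition number $\kappa_1$, and taking their maximum gives $\kappa_2$. Their main theorem states that $\kappa_1$ is the spectral norm $\hk_1$ of the scaled derivative. It also bounds $\kappa_2$ by the smaller of $\sqrt6\,\hk_1$ and the sum of the norms of the six blocks of the derivative.

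We improve both parts of that theorem.
\begin{enumerate}
\item We characterize $\kappa_1$ and $\kappa_2$ for all admissible data. The identity $\kappa_1=\hk_1$ holds if $\dim\ker G+\dim\ker Q\le1$, but fails for a $2\times2$ CARE. With the weights used in \cite{DLQ}, we have $\kappa_1\le\hk_1\le\sqrt3\,\kappa_1$, and $\sqrt3$ is sharp.
\item We give an upper bound $\kappa_*$ for $\kappa_2$ that is at most the bounds of \cite{DLQ,KGMP}. If $\dim\ker G+\dim\ker Q\le1$, then $\kappa_*<\frac87\kappa_2$. The bound of \cite{DLQ} can exceed $2\kappa_2$ even for definite $G,Q$. If $m\le5$ blocks are perturbed, which includes the real equations, we find the best constant. For $m=6$ we show only that it lies between $1.098$ and $1.142$.
\item For rational input that includes the solution, $\kappa_1$ and $\kappa_2$ can be computed in polynomial time if the nullities are bounded. For the CARE with unrestricted nullity, they cannot be approximated arbitrarily well in polynomial time unless P${}={}$NP.
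\end{enumerate}

Several tools come from optimization. The bound $\kappa_*$ is the standard semidefinite relaxation of a maximization over a product of balls. For one-dimensional blocks, Nesterov's theorem \cite{Nes} gives the factor $\sqrt{\pi/2}$. For such blocks the method of Bri\"et, Oliveira and Vallentin \cite{BOV} gives $2/\sqrt3$ when the relaxation has a solution of rank three, and the sharp squared factor for three blocks is known to be $9/8$; see \cite{GMMR}. We use the rank reduction argument of Barvinok and Pataki \cite{Pat} and a random projection in the spirit of \cite{BOV}. The polynomial-time statement is an application of Bienstock's theorem \cite{Bie}.

Cone-constrained singular values of general matrices are NP-hard to compute \cite{BGS}. The idea of forcing a nonnegative vector to be flat and to encode a labelling appears in \cite{BFM}. Results about general matrices do not settle our problem, because the derivative of a Riccati equation is very special. Our main new ingredients are a sharp planar inequality for any number of blocks (Lemma~\ref{planar}) and a construction of Riccati equations with prescribed derivatives (Lemma~\ref{realize}).

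The following notation is used.
\begin{itemize}
\item $\HM^{n\times n}$ is the set of Hermitian matrices, $\bfi=\sqrt{-1}$, and $\Re,\Im$ act entrywise. For Hermitian $H$ we put $|H|=(H^2)^{1/2}$.
\item $\vect$ lists all entries of a matrix. The map $\sym$ lists the entries on and above the diagonal of a symmetric matrix, and $\ske$ lists those above the diagonal of a skew-symmetric matrix.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
\item A \emph{density matrix} is a real p.s.d.\ matrix of trace one. For a real vector $w$, its entrywise positive and negative parts are $w_+,w_-\ge0$.
\end{itemize}

Section~\ref{secnorm} contains the characterizations and bounds. Section~\ref{secsharp} treats their sharpness, and Section~\ref{seccomplex} treats complexity. Examples follow in Section~\ref{secex} and concluding remarks in Section~\ref{secend}.

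\section{Structured Normwise Condition Numbers}\label{secnorm}

\subsection{CARE}

Let $\Delta=(\Delta A,\Delta G,\Delta Q)$ with $\Delta G,\Delta Q$ Hermitian, and put $A_c=A-GX$. The stabilizing solution changes by $\Delta X=\D\Delta+O(\|\Delta\|_F^2)$, where
\begin{equation}\label{deriv}
A_c^H(\D\Delta)+(\D\Delta)A_c=-(\Delta Q+X\Delta A+\Delta A^HX-X\Delta GX).
\end{equation}
Fix weights $\delta_1,\dots,\delta_6\ge0$ with $\delta_3,\delta_5>0$. We describe $\Delta$ by real vectors $x_i$, where
\begin{equation}\label{blocks}
\begin{aligned}
\delta_1x_1&=\vect(\Re\Delta A),&\delta_3x_3&=\sym(\Re\Delta G),&\delta_5x_5&=\sym(\Re\Delta Q),\\
\delta_2x_2&=\vect(\Im\Delta A),&\delta_4x_4&=\ske(\Im\Delta G),&\delta_6x_6&=\ske(\Im\Delta Q).
\end{aligned}
\end{equation}
A block of weight zero is not perturbed and is omitted. Let $\I=\{i:\delta_i>0\}$, $m=|\I|$ and $x=(x_i)_{i\in\I}$. Sums over $i$ run through $\I$.

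The \emph{default weights}, used in \cite{DLQ}, are the norms of the corresponding six blocks of $(A,G,Q)$ itself, for $G,Q\ne0$. For real data with $A\ne0$ they give $\I=\{1,3,5\}$, that is, the real problem. They always satisfy
\begin{equation}\label{wcond}
\delta_4\le\delta_3,\qquad \delta_6\le\delta_5 .
\end{equation}
Indeed, $0\le\tr(G\bar G)=\|\Re G\|_F^2-\|\Im G\|_F^2\le2\delta_3^2-2\delta_4^2$, and likewise for $Q$.

With $\eta_1(x)=\|x\|$ and $\eta_2(x)=\max_i\|x_i\|$, the condition numbers of \cite{DLQ} are
\begin{equation}\label{defk}
\kappa_j=\lim_{\epsilon\to0}\ \sup\Big\{\frac{\|\Delta X\|_F}{\epsilon\|X\|_F}:\ \eta_j(x)\le\epsilon,\ G+\Delta G\succeq0,\ Q+\Delta Q\succeq0\Big\},\qquad j=1,2.
\end{equation}
Identify $\HM^{n\times n}$ isometrically with $\R^{n^2}$. Let $M=[M_i]_{i\in\I}$ be the real matrix for which $Mx=\sum_iM_ix_i=\D\Delta/\|X\|_F$. Dropping the two semidefiniteness constraints from \eqref{defk} gives
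\[
\hk_1=\|M\|,\qquad \hk_2=\max_{\eta_2(x)\le1}\|Mx\|=\max_{\|w\|=1}\sum_i\|M_i^Tw\| .
\]
Inner products of Hermitian matrices are real, so $M$ has the same Gram matrix as the complex Kronecker matrix in \cite{DLQ}, divided by $\|X\|_F$. Hence Theorem~1 of \cite{DLQ} reads
\begin{equation}\label{old}
\kappa_1=\hk_1,\qquad \kappa_2\le\min\Big\{\sqrt6\,\hk_1,\ \sum_i\|M_i\|\Big\}.
\end{equation}
Its proof lets $\Delta$ range over all directions, which the constraints in \eqref{defk} need not allow. Let the columns of $N_G$ and $N_Q$ be bases of $\ker G$ and $\ker Q$. The relevant directions form the tangent cone
\[
\K=\{x:\ N_G^H\Delta G\,N_G\succeq0,\ N_Q^H\Delta Q\,N_Q\succeq0\}.
\]

Our bound for $\kappa_2$ is
\begin{equation}\label{kstar}
\kappa_*=\inf\Big\{\big\|[M_i/\sqrt{\mu_i}\,]_{i\in\I}\big\|:\ \mu_i>0,\ \sum_i\mu_i=1\Big\}.
\end{equation}
With $H_i=M_iM_i^T$, its square is the infimum of the convex function $\lambda_{\max}(\sum_iH_i/\mu_i)$, which has at most five free variables. To analyze it we put
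\[
g(\rho)=\sum_i\sqrt{\tr(\rho H_i)},\qquad c_m=\frac m{\sqrt2}\sin\frac{\pi}{2m}.
\]
Note that $\hk_2=\max_{\|w\|=1}g(ww^T)$, and that $c_m\ge c_2=1$.

\begin{lemma}\label{dual}
The number $\kappa_*$ is the maximum of $g$ over the density matrices. The maximum is attained at a matrix whose rank $r$ satisfies $r(r+1)/2\le m$.
\end{lemma}

\proof The function $\sum_i\tr(\rho H_i)/\mu_i$ is convex in $\mu$ and linear in $\rho$, and the density matrices form a compact convex set. By the minimax theorem and the Cauchy--Schwarz inequality,
\[
\kappa_*^2=\max_\rho\inf_\mu\sum_i\tr(\rho H_i)/\mu_i=\max_\rho g(\rho)^2 .
\]
We may assume $\kappa_*>0$. Take a maximizer $\rho$ of least rank $r$, and suppose that $r(r+1)/2>m$. Then there is a symmetric $S\ne0$, supported on the range of $\rho$, with $\tr(SH_i)=0$ for all $i$. After a change of sign $\tr S\le0$, so $S$ has a negative eigenvalue. For some $\tau>0$ the matrix $\rho+\tau S$ is p.s.d.\ of rank less than $r$. It has trace at most one and the same value of $g$. Normalizing it gives a maximizer of smaller rank, a contradiction. \qed

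Thus we need to understand ranks two and three. The next two lemmas settle rank two.

\begin{lemma}\label{trig}
If $m\ge2$, $h_1,\dots,h_m\in[0,\pi/2)$ and $\sum_jh_j=\pi/2$, then
\[
\Big(\sum_j\tan h_j\Big)\Big(\sum_j\sin2h_j\Big)\le4c_m^2 .
\]
\end{lemma}

\proof Equality holds when all $h_j$ equal $\pi/(2m)$. It therefore suffices to show that the product does not decrease when two of the angles move closer together with their sum fixed, since at most $m-1$ such moves make all angles equal.

Let $\sigma=h_1+h_2>0$, $\tau=\pi/2-\sigma$ and $u=\cos(h_1-h_2)\ge\sin\tau$. Put $T=\sum_{j>2}\tan h_j\ge\tau$ and $S=\sum_{j>2}\sin2h_j\le2\tau$. The product equals
\[
\Big(T+\frac{2\sin\sigma}{u+\cos\sigma}\Big)(S+2u\sin\sigma).
\]
Its derivative in $u$ has the sign of
\[
T(u+\cos\sigma)^2+\sin2\sigma-S\ \ge\ 4\tau\sin^2\tau-(2\tau-\sin2\tau)=4\int_0^\tau(\sin^2\tau-\sin^2t)\,dt\ \ge\ 0 .
\]
This proves the claim. \qed

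\begin{lemma}\label{planar}
Let $m\ge2$, and let $H_1,\dots,H_m$ be real p.s.d.\ $2\times2$ matrices. Then every $2\times2$ density matrix $\rho$ satisfies $g(\rho)\le c_m\max_{\|w\|=1}g(ww^T)$.
\end{lemma}

\proof Suppose first that $H_i=a_ia_i^T$, and put $R=\max_{\|w\|=1}\sum_i|a_i^Tw|$. Every signed sum $\sum_i\pm a_i$ has norm at most $R$. Choose unit vectors $v_i$ with $v_i^T\rho^{1/2}a_i=\|\rho^{1/2}a_i\|$. After changing the signs of some pairs $(a_i,v_i)$ and reordering, the polar angles of the $v_i$ satisfy $\theta_1\le\dots\le\theta_m\le\theta_{m+1}:=\theta_1+\pi$.

Put $v_{m+1}=-v_1$ and $d_j=(v_j-v_{j+1})/2$. Then $v_i=\sum_{j\ge i}d_j-\sum_{j<i}d_j$, and so
\begin{equation}\label{parts}
g(\rho)=\sum_jd_j^T\rho^{1/2}\Big(\sum_{i\le j}a_i-\sum_{i>j}a_i\Big)\le R\sum_j\|\rho^{1/2}d_j\| .
\end{equation}
Write $h_j=(\theta_{j+1}-\theta_j)/2$ and $\phi_j=(\theta_{j+1}+\theta_j)/2$. Then $d_j=u_j\sin h_j$, where $u_j$ is a unit vector perpendicular to the direction $\phi_j$. If some $h_j=\pi/2$, the last sum in \eqref{parts} is at most $1\le c_m$.

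Otherwise, note that the terms $2\bfi\sin(2h_j)e^{2\bfi\phi_j}=e^{2\bfi\theta_{j+1}}-e^{2\bfi\theta_j}$ add up to zero. This means that
\[
\sum_j\sin(2h_j)\,u_ju_j^T=\frac12\Big(\sum_j\sin2h_j\Big)I .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{trig} now give
\[
\Big(\sum_j\|\rho^{1/2}d_j\|\Big)^2\le\Big(\sum_j\tan h_j\Big)\sum_j\frac{\sin2h_j}2\,u_j^T\rho u_j=\frac14\Big(\sum_j\tan h_j\Big)\Big(\sum_j\sin2h_j\Big)\le c_m^2 .
\]
Hence $g(\rho)\le c_mR$.

For general $H_i$, put $\mu_i=\sqrt{\tr(\rho H_i)}$. If $\mu_i>0$, write $H_i/\mu_i=E_i+\beta_iI$ with $\beta_i\ge0$ and $E_i$ p.s.d.\ of rank at most one. Then $\tr(\rho E_i)=\mu_i-\beta_i$. Define $a_i$ by $a_ia_i^T=(\mu_i-\beta_i)E_i$. If $\mu_i=0$, put $a_i=0$ and $\beta_i=0$. In both cases $\|\rho^{1/2}a_i\|=\mu_i-\beta_i$. For a unit vector $w$ we have $\sqrt{w^TH_iw}\ge|a_i^Tw|+\beta_i$, because for $\mu_i>0$
\[
w^TH_iw=\big((\mu_i-\beta_i)+\beta_i\big)\big(w^TE_iw+\beta_i\big)\ge(|a_i^Tw|+\beta_i)^2 .
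\]
By the first part,
\[
\max_{\|w\|=1}g(ww^T)\ge c_m^{-1}\sum_i(\mu_i-\beta_i)+\sum_i\beta_i\ge c_m^{-1}g(\rho),
\]
as required. \qed

We can now state the main theorem. Put
\[
\gamma_m=c_m\quad(2\le m\le5),\qquad \gamma_6=\frac4\pi\sqrt{\frac23}\;c_6=\frac{2\sqrt6(\sqrt3-1)}\pi<\frac87 .
\]
Numerically, $\gamma_2,\dots,\gamma_6$ are $1,\ 1.0607,\ 1.0824,\ 1.0925,\ 1.1416$, and $c_6=1.0981$.

\begin{theorem}\label{main}
For every CARE with admissible data the following statements hold.
\begin{enumerate}
\item[(a)] For $j=1,2$,
\begin{equation}\label{exact}
\kappa_j=\max\{\|Mx\|:\ x\in\K,\ \eta_j(x)\le1\}\le\hk_j .
\end{equation}
If $\dim\ker G+\dim\ker Q\le1$, then $\kappa_j=\hk_j$.
\item[(b)] We have $\hk_2\le\kappa_*\le\gamma_m\hk_2$, and
\begin{equation}\label{compare}
\kappa_*\le\min\Big\{\sqrt m\,\hk_1,\ \Big(\sum_{i,k}\|M_i^TM_k\|\Big)^{1/2},\ \sum_i\|M_i\|\Big\}.
\end{equation}
In particular, $\kappa_2\le\kappa_*\le\gamma_m\kappa_2$ if $\dim\ker G+\dim\ker Q\le1$.
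\item[(c)] If the weights satisfy \eqref{wcond}, then for arbitrary nullities
\[
\kappa_1\le\hk_1\le\sqrt3\,\kappa_1,\qquad \kappa_2\le\kappa_*\le3\gamma_m\kappa_2 .
\]
\end{enumerate}
\end{theorem}

\proof (a) Every perturbation allowed in \eqref{defk} lies in $\K$. So the maximum in \eqref{exact} is an upper bound for $\kappa_j$.

Conversely, let $x\in\K$ with $\eta_j(x)\le1$. Add $sI$ to $\Delta G$ and $\Delta Q$, where $s>0$, and divide the whole perturbation by $1+O(s)$ to restore $\eta_j\le1$. The compressions to the two kernels are now positive definite. By a Schur complement, $G+\epsilon\Delta G$ and $Q+\epsilon\Delta Q$ are p.s.d.\ for all small $\epsilon>0$. Letting $\epsilon\to0$ and then $s\to0$ gives $\kappa_j\ge\|Mx\|$.

If the nullities add up to at most one, then $\K$ is the whole space or a half-space. It contains $x$ or $-x$ for every $x$, so $\kappa_j=\hk_j$.

(b) Lemma~\ref{dual} gives $\hk_2\le\kappa_*$. Compressing the $H_i$ to a plane and applying Lemma~\ref{planar}, we obtain
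\begin{equation}\label{ranktwo}
g(\rho')\le c_m\hk_2\sqrt{\tr\rho'}\qquad\text{for all }\rho'\succeq0\text{ of rank at most two}.
\end{equation}
Let $\rho$ be the maximizer of Lemma~\ref{dual}. If $m\le5$, its rank is at most two, and \eqref{ranktwo} applies.

The only remaining case is $m=6$ with $\rho$ of rank three. Let $\theta$ be uniformly distributed on the unit sphere of the range of $\rho$, and put $\rho_\theta=\rho^{1/2}(I-\theta\theta^T)\rho^{1/2}$. This matrix has rank two, and $\E\tr\rho_\theta=2/3$. If $\rho^{1/2}H_i\rho^{1/2}=\sum_{k=1}^3\lambda_kv_kv_k^T$ is a spectral decomposition on the range of $\rho$, then
\[
\tr(\rho_\theta H_i)=\sum_k\lambda_k\big(1-(\theta^Tv_k)^2\big).
\]
Each $\theta^Tv_k$ is uniform on $[-1,1]$. Concavity of the square root therefore gives
\[
\E\sqrt{\tr(\rho_\theta H_i)}\ge\sqrt{\tr(\rho H_i)}\int_0^1\sqrt{1-t^2}\,dt=\frac\pi4\sqrt{\tr(\rho H_i)} .
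\]
Taking expectations in \eqref{ranktwo}, we get $\frac\pi4\kappa_*\le c_6\hk_2\sqrt{2/3}$, that is, $\kappa_*\le\gamma_6\hk_2$.

The first bound in \eqref{compare} comes from $\mu_i=1/m$. For the second, put $t_i=\sum_k\|M_i^TM_k\|$. Then
\[
\|Mx\|^2\le\sum_{i,k}\|M_i^TM_k\|\,\|x_i\|\,\|x_k\|\le\sum_it_i\|x_i\|^2 ,
\]
and we take $\mu_i$ proportional to $t_i$, passing to a limit if some $t_i=0$. The third bound is at least as large as the second.

(c) Let $H$ be Hermitian, and put $r=\|\sym(\Re H)\|$ and $k=\|\ske(\Im H)\|$. Let $r',k'$ be the same quantities for $|H|$.

For Hermitian $H,H'$ with orthonormal eigenvectors $u_a,u_b'$ and eigenvalues $\lambda_a,\lambda_b'$,
\[
\big\||H|-|H'|\big\|_F^2=\sum_{a,b}|u_a^Hu_b'|^2(|\lambda_a|-|\lambda_b'|)^2\le\|H-H'\|_F^2 .
\]
Taking $H'=\bar H$ gives $k'\le k$. Since $|H|$ and $H$ have the same Frobenius norm, we also have
\begin{equation}\label{absbound}
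r'^2\le\|H\|_F^2-2k'^2\le2r^2+2(k^2-k'^2).
\end{equation}

Given $x$, let $x^0$ describe the perturbation $(0,|\Delta G|,|\Delta Q|)$. It respects zero weights, because $k=0$ implies $k'=0$. For $H=\Delta G$, inequalities \eqref{absbound} and \eqref{wcond} give
\[
\frac{r'^2}{\delta_3^2}+\frac{k'^2}{\delta_4^2}\le2\Big(\frac{r^2}{\delta_3^2}+\frac{k^2}{\delta_4^2}\Big),\qquad
\max\Big\{\frac{r'}{\delta_3},\frac{k'}{\delta_4}\Big\}\le2\max\Big\{\frac r{\delta_3},\frac k{\delta_4}\Big\},
\]
where terms with zero weight are omitted. The same holds for $\Delta Q$. Hence $\|x^0\|^2\le2\|x\|^2$ and $\eta_2(x^0)\le2\eta_2(x)$.

Both $x^0+x$ and $x^0-x$ belong to $\K$. By (a),
\[
2\|Mx\|\le\kappa_j\big(\eta_j(x^0+x)+\eta_j(x^0-x)\big).
\]
For $j=1$ the parallelogram law bounds the right side by $2\kappa_1(\|x^0\|^2+\|x\|^2)^{1/2}\le2\sqrt3\,\kappa_1\|x\|$. For $j=2$ it is at most $6\kappa_2\eta_2(x)$. Thus $\hk_1\le\sqrt3\,\kappa_1$ and $\hk_2\le3\kappa_2$, and (b) completes the proof. \qed

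The first and third terms in \eqref{compare} are those of \cite{DLQ}, and the second is the improved first order bound of \cite{KGMP}. Part (b) uses only that the perturbation set is a product of Euclidean balls. So it also applies to the three-block condition number of \cite{Zhou}, where it reduces the guaranteed factor from $\sqrt3$ to $c_3=3/(2\sqrt2)$.

Every choice of $\mu$ in \eqref{kstar} gives a valid upper bound, and $M$ need not be formed. One product with $\sum_iH_i/\mu_i$ costs two Lyapunov solves and $O(n^3)$ further operations.

\subsection{DARE}

For the DARE put $A_c=(I+GY)^{-1}A$ and $V=YA_c$. The derivative of the stabilizing solution is determined by
\[
\D\Delta-A_c^H(\D\Delta)A_c=\Delta Q+V^H\Delta A+\Delta A^HV-V^H\Delta G\,V .
\]
Define $M,\kappa_j,\hk_j$ and $\kappa_*$ as before, with $Y$ in place of $X$. The proof of Theorem~\ref{main} does not use the particular form of $\D$. It therefore gives the following improvement of \cite[Theorem~2]{DLQ}.

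\begin{theorem}\label{maindare}
Statements (a), (b) and (c) of Theorem~\ref{main} hold for every DARE with admissible data.
\end{theorem}

\section{Sharpness of the Bounds}\label{secsharp}

We shall construct equations whose derivatives are close to prescribed linear maps. For a fixed cone, each of $\kappa_j,\hk_j,\kappa_*$ is a seminorm of $M$ that is bounded by $\sum_i\|M_i\|$. For $\kappa_*$ this follows from Lemma~\ref{dual}, since $g(\rho)=\sum_i\|M_i^T\rho^{1/2}\|_F$. These quantities are therefore Lipschitz in $M$, uniformly in the dimension. They are unchanged if the range is embedded isometrically, or if we add input coordinates that affect neither $Mx$ nor the cone. We use these facts without further comment.

\subsection{Equations with a prescribed derivative}

Let $\tilde A$ be a normal matrix with eigenvalues $\lambda_\alpha$ in the open left half-plane and orthonormal eigenvectors $u_\alpha$. Write $-(\tilde A+\tilde A^H)=\tilde G+\tilde Q$ with $\tilde G,\tilde Q\succeq0$. For a positive diagonal matrix $D$, set
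\begin{equation}\label{data}
A=D^{-1}(\tilde A+\tilde G)D,\qquad G=D^{-1}\tilde GD^{-1},\qquad Q=D\tilde QD .
\end{equation}
Then $X=D^2$ solves \eqref{care}, and $A-GX=D^{-1}\tilde AD$ is stable.

On $\ker\tilde Q$ the matrix $\tilde A+\tilde G$ acts as $-\tilde A^H$. Suppose that no eigenvector of $\tilde A$ lies in $\ker\tilde Q$. By normality, no eigenvector of $A$ then lies in $\ker Q$, and the data are admissible. Substitution in \eqref{deriv} gives
\begin{equation}\label{scaled}
\begin{aligned}
\D\Delta&=-\sum_{\alpha,\beta}\frac{u_\alpha^HHu_\beta}{\bar\lambda_\alpha+\lambda_\beta}\,(Du_\alpha)(Du_\beta)^H,\\
H&=D^{-1}\Delta QD^{-1}+D\Delta AD^{-1}+D^{-1}\Delta A^HD-D\Delta GD .
\end{aligned}
\end{equation}

For $a\in\C^p$ and $b\in\C^q$, define a map on $\C^{p\times q}\times\HM^{p\times p}\times\HM^{q\times q}$ by
\[
\Phi_{a,b}(\Delta A,\Delta G,\Delta Q)=\big(2\Re(a^H\Delta A\,b)-a^H\Delta G\,a+b^H\Delta Q\,b\big)\,aa^H .
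\]
A \emph{model} is a finite sum $\Phi=\sum_{k=1}^N\omega_k\Phi_{a_k,b_k}$ with $\omega_k>0$.

\begin{lemma}\label{realize}
Let $\Phi$ be a model, and partition matrices of order $n=p+q+2N$ into blocks of sizes $p,q,2N$. For all small $t>0$ there is an admissible CARE with $G,Q,X\succ0$ such that
\begin{equation}\label{approx}
\D(t^4\Delta A,\Delta G,t^8\Delta Q)=\diag\big(\Phi(\Delta A_{12},\Delta G_{11},\Delta Q_{22}),0,0\big)+O(t\|\Delta\|_F).
\end{equation}
If the $b_k$ span $\C^q$, we may instead arrange that $G,X\succ0$ and that $\ker Q$ is the second coordinate block.

The data and $X$ are real if the $a_k,b_k$ are real, and rational if in addition $a_k,b_k,\omega_k,t$ are rational. The constant in \eqref{approx} and the required lower bound on $1/t$ are polynomial in $n$ and in the largest of the numbers $\|a_k\|,\|b_k\|,\omega_k$.
\end{lemma}

\proof Put $z_k=(a_k^T,b_k^T)^T$ and $Z=[z_1,0,z_2,0,\dots,z_N,0]$, and let $t\le1/(1+\|Z\|)$. Define
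\[
\Gamma=\begin{bmatrix}0&Z\\-Z^H&0\end{bmatrix},\qquad U=(I-t\Gamma)^{-1}(I+t\Gamma),\qquad
B_k=\begin{bmatrix}-4t^4/\omega_k&k/t\\-k/t&-4t^4/\omega_k\end{bmatrix}.
\]
The matrix $U$ is unitary, and $\|U-I-2t\Gamma\|\le2t^2\|Z\|^2$. In \eqref{data} take
\[
\tilde A=U\diag(-t^{-1}I_{p+q},B_1,\dots,B_N)U^H,\qquad D=\diag(I_p,t^4I_q,t^2I_{2N}).
\]
With $\tau=t^4/(1+\max_k\omega_k)$, let $\tilde Q=\tau I$ in the first case and $\tilde Q=\tau\diag(I,0,I)$ in the second. In both cases $\tilde G=-(\tilde A+\tilde A^H)-\tilde Q\succ0$.

We check admissibility in the second case. Suppose that an eigenvector $v=Uy$ of $\tilde A$ is supported on the second block. Then $(I+t\Gamma)y=(I-t\Gamma)v$, and $y$ is supported either on the first $p+q$ coordinates or on the last $2N$. Regard $v$ and $y$ as vectors on these sets of coordinates. In the former case the equation gives $y=v$ and $Z^Hv=0$, so $v=0$ because the $b_k$ span $\C^q$. In the latter case it gives $v=tZy$ and $y=tZ^Hv$, so $y=0$ because $t\|Z\|<1$. Both cases are impossible.

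Call the eigenvalues $-4t^4/\omega_k\pm\bfi k/t$ slow. In \eqref{scaled} we have $|\bar\lambda_\alpha+\lambda_\beta|\ge1/t$ unless $\alpha=\beta$ and $\lambda_\alpha$ is slow. In that case $\bar\lambda_\alpha+\lambda_\alpha=-8t^4/\omega_k$.

Put $D'=t^4D^{-1}=\diag(t^4I,I,t^2I)$. For the perturbation in \eqref{approx},
\[
H=D'\Delta QD'+D\Delta AD'+D'\Delta A^HD-D\Delta GD=O(\|\Delta\|_F).
\]
Hence all terms other than the slow diagonal ones contribute $O(t\|\Delta\|_F)$ in total. The two unit eigenvectors $u$ belonging to $B_k$ can be chosen so that
\[
Du=\sqrt2\,t\,(a_k^T,0,0)^T+O(t^2),\qquad D'u=\sqrt2\,t\,(0,b_k^T,0)^T+O(t^2).
\]
Together they contribute $2\cdot\frac{\omega_k}{8t^4}\cdot4t^4\,\Phi_{a_k,b_k}+O(t\|\Delta\|_F)$, which proves \eqref{approx}. The remaining assertions can be read off from these formulas and estimates. \qed

The powers of $t$ in \eqref{approx} are absorbed by multiplying $\delta_1,\delta_2$ by $t^4$ and $\delta_5,\delta_6$ by $t^8$. For real data, the next lemma converts arbitrary weights into default weights.

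\begin{lemma}\label{pad}
Consider a real admissible CARE with weights that are positive exactly on $\I=\{1,3,5\}$. For $s>0$ put
\[
A'=\diag(sA,\delta_1),\qquad G'=\diag(sG,\delta_3),\qquad Q'=\diag(sQ,\delta_5).
\]
These data are admissible, with solution $X'=\diag(X,(\delta_1+\sigma)/\delta_3)$, where $\sigma=(\delta_1^2+\delta_3\delta_5)^{1/2}$. Let $\kappa$ be any of $\kappa_j,\hk_j,\kappa_*$, and let $\kappa'$ be the same quantity for the new data with their default weights. Then
\[
s\|X'\|_F\,\kappa'=\|X\|_F\,\kappa+O(s)\qquad(s\to0).
\]
The constant and the required lower bound on $1/s$ are polynomial in the norms of $A,G,Q,X,\D$ and in the $\delta_i^{\pm1}$.
\end{lemma}

\proof The new closed-loop matrix is $\diag(sA_c,-\sigma)$, so \eqref{deriv} decouples into blocks. The leading block of $\D'\Delta$ is $s^{-1}\D$ applied to the leading blocks of $\Delta$. The other blocks are $O(\|\Delta\|_F)$, because $\|(sA_c-\sigma I)^{-1}\|\le2/\sigma$ when $s\|A_c\|\le\sigma/2$. The default weights are $\delta_i(1+O(s))$. The cone restricts only the leading blocks, in the same way as before. \qed

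\subsection{Blocks of rank one}

Let $p=dL+2$, and name the standard basis vectors of $\R^p$ as $e_{jl}$ $(j\le d,\ l\le L)$, $v$ and $v'$. The map
\[
\iota(f)=L^{-1/2}\sum_{j,l}f_j\,e_{jl}e_{jl}^T\qquad(f\in\R^d)
\]
is an isometry. By \emph{component $i$} of a model we mean its restriction to the $i$th block in \eqref{blocks}. We need the following models. Errors are measured in the operator norm as $L\to\infty$.

\medskip\noindent\emph{Components 1 and 2.} For real $a$, the part of $\Phi_{a,b}$ that depends on $\Delta A$ is $2T(a)$, where $T(a)=(a^T\xi)aa^T$ and $\xi=\Re(\Delta A\,b)$. Replacing $b$ by $-b$ changes its sign. So every real linear combination of such terms is the $\Delta A$ part of a model. Now
\[
\tfrac12T(v+e)+\tfrac12T(v-e)-T(v)=(v^T\xi)\,ee^T+(e^T\xi)(ve^T+ev^T).
\]
Summing over $e=e_{jl}$ with coefficients $f_j/\sqrt L$ gives a model whose $\Delta A$ part is
\begin{equation}\label{gadA}
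(v^T\xi)\,\iota(f)+O\big(L^{-1/2}\|f\|\,\|\xi\|\big).
\end{equation}
We denote it by $\Phi_1$ if $b=e_1$, and by $\Phi_2$ if $b=-\bfi e_1$.

\medskip\noindent\emph{Components 5 and 6.} For $f\ge0$ and $b\in\C^q$,
\begin{equation}\label{gadQ}
\sum_{j,l,\pm}\frac{f_j\sqrt L}2\,\Phi_{e_{jl}/\sqrt L,\,\pm b}=(b^H\Delta Q\,b)\,\iota(f)+O\big(L^{-3/2}\|f\|\,\|\Re\Delta G\|_F\big).
\end{equation}
Taking $b=e_1$ defines $\Phi_5$. For $b=(e_1\pm\bfi e_2)/\sqrt2$ and real skew-symmetric $K$, we have $b^H(\bfi K)b=\mp K_{12}$. For an arbitrary $f\in\R^d$, we use the coefficients $|f_j|$ and choose this sign separately for each $j$. This gives a model $\Phi_6$ whose sixth component is $(\Im\Delta Q)_{12}\,\iota(f)$.

\medskip\noindent\emph{Component 3.} Let $f\ge0$, $\|f\|=1$ and $F=\iota(f)$. Let $\Phi_3$ be the average of $\Phi_{a,0}$ over $a=F^{1/2}\varsigma$, $\varsigma\in\{\pm1\}^p$. For real symmetric $S$, the average of $(a^TSa)aa^T$ is $\tr(FS)F$ plus twice the off-diagonal part of $FSF$. Hence
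\[
\Phi_3=-\tr(F\Re\Delta G)\,\iota(f)+O(L^{-1}).
\]
Since $F$ is diagonal, $\tr(FS)$ is a functional of norm one in $\sym(S)$.

\medskip\noindent\emph{Component 4.} Let $h=(v\pm\bfi v')/\sqrt2$ and $e=e_{jl}$. At $\Delta G=\bfi K$, the model $\frac L2(\Phi_{e+h/\sqrt L,\,0}+\Phi_{e-h/\sqrt L,\,0})$ has the value
\[
\pm(v^TKv')\,(ee^T+hh^H/L)-2\Re(\bfi\,e^TKh)\,(he^T+eh^H).
\]
Sum over $j,l$ with coefficients $|f_j|/\sqrt L$, choosing the sign in $h$ to be that of $f_j$. This gives a model $\Phi_4$ whose fourth component is $(v^TKv')\,\iota(f)+O(L^{-1/2})$.

\begin{lemma}\label{rankone}
Let $\{3,5\}\subseteq\I\subseteq\{1,\dots,6\}$. Let $f_i\in\R^d$ for $i\in\I$, with $f_3,f_5\ge0$ and $\|f_3\|=1$. There is a sequence of admissible CAREs with $G,Q\succ0$, and of weights positive exactly on $\I$, with the following property. After multiplication by $\|X\|_F$, the numbers $\kappa_2$, $\kappa_*$ and the three terms in \eqref{compare} converge to their values for the matrix with one-column blocks $M_i=f_i$. The data are real if $\I=\{1,3,5\}$.
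\end{lemma}

\proof Take $q=2$, and build $\Phi_i$ from $f_i$. By inspection, every component of $\Phi_i$ with index in $\{1,2,4,6\}\setminus\{i\}$ vanishes. Also, component 5 of $\Phi_3$ vanishes, and component 3 of $\Phi_5$ tends to zero as $L\to\infty$. Put
\[
\Phi=\Phi_3+\Phi_5+\theta\sum_{i\in\I\setminus\{3,5\}}\Phi_i ,
\]
with weights $\delta_3=\delta_5=1$ and $\delta_i=1/\theta$ for the other $i\in\I$. Choose $L$ large and then $\theta$ small. For every $i\in\I$, the weighted $i$th component of $\Phi$ is then arbitrarily close to a map $x_i\mapsto(n_i^Tx_i)\,\iota(f_i)$ with $\|n_i\|=1$. Now apply Lemma~\ref{realize}. \qed

\begin{theorem}\label{sharp}
The following statements hold for both the CARE and the DARE, with suprema taken over all orders $n$.
\begin{enumerate}
\item[(a)] Let $\I\supseteq\{3,5\}$ have $m$ elements. Consider admissible data with $G,Q\succ0$ and weights positive exactly on $\I$. The supremum of $\kappa_*/\kappa_2$ equals $c_m$ if $m\le5$, and lies in $[c_6,\gamma_6]$ if $m=6$.
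\item[(b)] The supremum of $\hk_1/\kappa_1$ over admissible data and weights satisfying \eqref{wcond} equals $\sqrt3$.
\end{enumerate}
For the CARE, the values $c_3$ and $\sqrt3$ are approached by real data with the default weights.
\end{theorem}

\proof The upper bounds are contained in Theorems~\ref{main} and~\ref{maindare}. We prove the lower bounds for the CARE first.

(a) Apply Lemma~\ref{rankone} to the unit vectors in $\R^2$ with polar angles $0,\pi/m,\dots,(m-1)\pi/m$, taking the first two as $f_3$ and $f_5$. The set $\{\sum_it_if_i:|t_i|\le1\}$ is a regular $2m$-gon of side $2$. So the limiting value of $\kappa_2$ is its circumradius $1/\sin(\pi/2m)$. The limiting value of $\kappa_*$ is at least $g(I/2)=m/\sqrt2$. The ratio is at least $c_m$.

(b) Let $S_0=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$, with unit eigenvectors $y_\pm=(1,\pm1)^T/\sqrt2$. In \eqref{data} take
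\[
\tilde A=\frac1t\begin{bmatrix}0&S_0\\-S_0&0\end{bmatrix}-I,\quad \tilde G=\diag(0,2I_2),\quad \tilde Q=\diag(2I_2,0),\quad D=\diag(I_2,tI_2).
\]
The eigenvalues of $\tilde A$ are $-1\pm\bfi/t$ and $-1\pm3\bfi/t$. The eigenvectors are $(y^T,\pm\bfi y^T)^T/\sqrt2$ with $y=y_\pm$, so the data are admissible. Formula \eqref{scaled} gives
\[
\D(t^2\Delta A,\Delta G,t^2\Delta Q)=\tfrac14\diag\big(\Psi(\Delta Q_{22}-\Delta G_{11}),0\big)+O(t\|\Delta\|_F),
\]
where $\Psi(S)=\sum_\pm(y_\pm^TSy_\pm)\,y_\pm y_\pm^T$. We use the weights $\delta_1=\delta_5=t^2$ and $\delta_3=1$, and put the others equal to zero. The cone is given by $\Delta G_{11}\succeq0$ and $\Delta Q_{22}\succeq0$.

For real symmetric $S$, put $a=(S_{11}+S_{22})/2$. Then $\|\Psi(S)\|_F^2=2a^2+2S_{12}^2$ and $\|\sym(S)\|^2\ge2a^2+S_{12}^2$. If $S\succeq0$, then $S_{12}^2\le a^2$, and hence $\|\Psi(S)\|_F^2\le\frac43\|\sym(S)\|^2$. If $S,S'\succeq0$, then $\Psi(S)$ and $\Psi(S')$ have a nonnegative inner product. Therefore
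\[
\|\Psi(S-S')\|_F^2\le\tfrac43\big(\|\sym(S)\|^2+\|\sym(S')\|^2\big)\qquad(S,S'\succeq0).
\]
For $S=-S'=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the same ratio equals $4$ instead of $4/3$. Thus $\hk_1/\kappa_1\to\sqrt3$ as $t\to0$. Lemma~\ref{pad} gives the assertion about default weights.

For the DARE, start from one of the CAREs constructed for (a) or (b), and take the data $(I+hA,hG,hQ)$ with weights $h\delta_i$. The function
\[
h^{-1}\big[hQ+(I+hA)^HY(I+hGY)^{-1}(I+hA)-Y\big]
\]
extends analytically to $h=0$, where it equals the left side of \eqref{care} at $Y$. By the implicit function theorem, there is a solution $Y_h\to X\succ0$ whose derivative with respect to $(A,G,Q)$ tends to $\D$.

Its closed-loop matrix is $I+hA_c+O(h^2)$, which has spectral radius less than one for small $h>0$. Detectability holds because no eigenvector of $A$ lies in $\ker Q$. The cone is unchanged, so both ratios converge to their continuous-time values. \qed

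\section{Complexity of the Condition Numbers}\label{seccomplex}

In this section the input consists of $A,G,Q$, the solution, and the numbers $\delta_i^2$, all with rational real and imaginary parts. The solution is included because the expressions in \cite{DLQ,Sun02} also take it as given. We use two known results.

\begin{itemize}
\item \cite[Theorem~1.3]{Bie}, which builds on an algorithm of Barvinok. Consider a feasible problem of maximizing a rational quadratic function subject to a fixed number of rational quadratic inequalities, one of them strictly convex. In time polynomial in the input size and $\log(1/\epsilon)$, one can find a point that violates each constraint by at most $\epsilon$ and whose value is at least the maximum minus $\epsilon$.
\item \cite{AK,BK}. For some $\epsilon_1>0$, it is NP-hard to approximate the size of a maximum cut within a factor $1+\epsilon_1$ in graphs of maximum degree three.
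\end{itemize}

\begin{theorem}\label{complex}
Let $j\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Fix $d_0$. For the CARE and the DARE with admissible data and $\dim\ker G+\dim\ker Q\le d_0$, the number $\kappa_j$ can be computed with error at most $2^{-b}$ in time polynomial in $b$ and the input size.
\item[(b)] There is an $\epsilon_0>0$ such that approximating $\kappa_j$ for the CARE within a factor $1+\epsilon_0$ is NP-hard. This holds even for real admissible data with the default weights and $G,X\succ0$.
\end{enumerate}
\end{theorem}

\proof (a) Use the real and imaginary parts of the entries of $\Delta$ as variables. In \eqref{exact}, the squared objective and the at most six squared norm constraints are then rational quadratic functions, computable in polynomial time. Choose rational bases $N_G,N_Q$, and express the cone by
\[
N_G^H\Delta G\,N_G=L_GL_G^H,\qquad N_Q^H\Delta Q\,N_Q=L_QL_Q^H ,
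\]
with new square matrix variables $L_G,L_Q$. These are at most $d_0^2$ real quadratic equations. All variables are bounded, so we may add a redundant ball constraint and apply Bienstock's theorem.

The point that it returns becomes feasible for \eqref{exact} after we add $C\epsilon I$ to $\Delta G$ and $\Delta Q$ and divide the perturbation by $1+C'\epsilon$. Hence its value differs from $\kappa_j^2$ by at most $C''\epsilon$. The constants $C,C',C''$ have polynomial bit length, which proves (a).

(b) Take a graph of maximum degree three with $\nu$ vertices, none of them isolated. Let $B$ be its oriented edge--vertex incidence matrix, so that $\|B\|^2\le6$. Let $\mathrm{MC}$ be the size of a maximum cut, and put
\[
\chi=\frac4{5\nu}\max_{\varsigma\in\{\pm1\}^\nu}\|B\varsigma\|^2=\frac{16\,\mathrm{MC}}{5\nu}\in\Big[\frac45,\frac{24}5\Big].
\]
Fix a small rational $\epsilon>0$, independent of the graph. For $w=(w',w'')\in\R^{2\nu}$, put $u=(w'+w'')/\sqrt2$ and $z=(w'-w'')/\sqrt2$. Let $\bar u$ be the projection of $u$ onto the constant vectors. We can compute a rational matrix $C$, with polynomially many columns and bounded entries, such that
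\[
\|C^Tw\|^2=\tfrac1{20}\|w\|^2+\tfrac14\|\bar u\|^2+\|z\|^2+\epsilon\|Bz\|^2 .
\]
Indeed, the right side is a positive rational combination of squares of integer linear forms, and a coefficient $P/P'$ is the sum of $PP'$ copies of $(1/P')^2$.

Let $k_1$ and $k_2$ be the maxima of $\|C\xi+y\|$ over $y\ge0$, subject to $\|\xi\|^2+\|y\|^2\le1$ and to $\max\{\|\xi\|,\|y\|\}\le1$, respectively. By duality,
\[
k_1^2=\max_{\|w\|=1}\big(\|C^Tw\|^2+\|w_+\|^2\big),\qquad k_2=\max_{\|w\|=1}\big(\|C^Tw\|+\|w_+\|\big).
\]
We claim that
\begin{equation}\label{gap}
\tfrac95+\epsilon\chi-4\epsilon^2\le\tfrac12k_2^2\le k_1^2\le\tfrac95+\epsilon\chi+3179\,\epsilon^2 .
\end{equation}
The middle inequality is clear. For the first, take $(u,z)=(\mathbf 1,2\varsigma)/\sqrt{5\nu}$, where $\varsigma$ is a maximum cut. Then $\|w_+\|^2=\frac9{10}$ and $\|C^Tw\|^2=\frac9{10}+\epsilon\chi$. So $\frac12k_2^2\ge\frac95+\epsilon\chi-(\epsilon\chi)^2/7.2$.

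For the last inequality, observe that in each coordinate
\[
(w'_+)^2+(w''_+)^2\le\tfrac32u^2+\tfrac34z^2-\tfrac12\big(u-\tfrac12|z|\big)^2 .
\]
If $u\le|z|$, the left side is at most $\frac12(u+|z|)^2=\frac32u^2+\frac34z^2-(u-\frac12|z|)^2$. If $u\ge|z|$, it equals $u^2+z^2$, and the difference of the two sides is $\frac12u|z|-\frac38z^2\ge0$.

Put $\alpha=\|u-\frac12|z|\|$, with $|z|$ taken entrywise, and $\beta=\|u-\bar u\|$. For a unit vector $w$, summing over the coordinates gives
\[
\|C^Tw\|^2+\|w_+\|^2\le\tfrac95-\tfrac12\alpha^2-\tfrac14\beta^2+\epsilon\|Bz\|^2 .
\]
Let $\varsigma$ be a sign vector of $z$, and let $r\le1$ be the distance from $(u,z)$ to the line spanned by $(\mathbf 1,2\varsigma)$. Since $\||z|-2\bar u\|\le2\alpha+2\beta$, we have $r\le2\alpha+3\beta$. Hence $r^2\le44(\frac12\alpha^2+\frac14\beta^2)$. Projecting $(u,z)$ onto that line also gives
\[
\|Bz\|^2\le(\sqrt\chi+\sqrt6\,r)^2\le\chi+17r .
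\]
Finally $17\epsilon r-r^2/44\le3179\,\epsilon^2$, which proves \eqref{gap}.

It remains to realize $k_j$ by a CARE. Put $d=2\nu$, and add zero columns to $C$ if necessary, so that it has $q\ge d$ columns. Let $L$ be a perfect square, and form the sum $\Phi$ of the following models:
\begin{itemize}
\item the models \eqref{gadQ} with $f=e_k$ and $b=e_k$, for $k\le d$;
\item $\theta$ times the models \eqref{gadA} with $f=Ce_k$ and $b=e_k$, for $k\le q$;
\item the zero terms $\Phi_{0,e_k}$ for $k\le q$, which ensure that the vectors $b$ span $\C^q$.
\end{itemize}
Use the weights $\delta_1=1/\theta$, $\delta_5=1$ and $\delta_3=2\zeta/\theta+\zeta^2$, with $\zeta>0$. Choose $1/L$, $\theta$ and $\zeta$ small, in this order. The weighted model is then within $\epsilon^2$ of the map
\[
x\mapsto\iota(C\xi+y).
\]
Here $\xi$ is one row of $\Delta A/\delta_1$, and $y$ consists of the first $d$ diagonal entries of $\Delta Q$. If $\Delta Q\succeq0$, then $y\ge0$ and $\|y\|\le\|\sym(\Delta Q)\|$. Every $y\ge0$ arises with equality from a diagonal $\Delta Q$. So the two constrained norms of this map are $k_1$ and $k_2$.

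Apply Lemma~\ref{realize} with singular $Q$, and then Lemma~\ref{pad}. We obtain a real admissible CARE with default weights and $G',X'\succ0$, for which
\[
s\|X'\|_F\,\kappa_j'=k_j+O(\epsilon^2)
\]
with an absolute constant. At each stage the dimensions and error constants are polynomial in $\nu$ and in the reciprocals of the parameters already chosen. Thus $1/L,\theta,\zeta,t,s$ can all be taken inverse polynomial in $\nu$, and the data are rational and computable in polynomial time. The solution is rational as well, since in Lemma~\ref{pad} we have $\sigma=t^4(1/\theta+\zeta)$.

By \eqref{gap}, an approximation of $\kappa_j'$ within a factor $1+\epsilon^2$ determines $\chi$ up to an error $O(\epsilon)$. Since $\chi\ge4/5$, it determines $\mathrm{MC}$ within a factor $1+\epsilon_1$, provided that $\epsilon$ is a small enough constant. \qed

\section{Numerical Examples}\label{secex}

The values in this section come from closed formulas. No floating-point experiments are reported.

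\medskip\noindent{\bf Example 1.} The first equation in \eqref{old} fails for the admissible data
\[
A=\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\qquad G=\begin{bmatrix}0&0\\0&2\end{bmatrix},\qquad Q=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad X=I .
\]
The default weights are $\delta_1=\delta_3=\delta_5=2$, and the cone is given by $\Delta G_{11}\ge0$ and $\Delta Q_{22}\ge0$. Let
\[
P=\begin{bmatrix}\alpha+\beta&\gamma\\\gamma&\alpha-\beta\end{bmatrix},\qquad W=-(A_cP+PA_c^T).
\]
Then $\tr(W\D\Delta)=\tr\big(P(\Delta Q+\Delta A+\Delta A^T-\Delta G)\big)$ and $\|W\|_F^2=8\alpha^2+16\beta^2+16\gamma^2$. Maximizing this functional over the unit ball of the cone, we obtain from \eqref{exact}
\[
2\kappa_1^2=\max\frac{48\alpha^2+48\beta^2+64\gamma^2-4(\alpha+\beta)_+^2-4(\alpha-\beta)_-^2}{8\alpha^2+16\beta^2+16\gamma^2}.
\]
Omitting the two negative terms gives $2\hk_1^2=6$. With them, the maximum can be taken with $\gamma=0$ and $\alpha>|\beta|$. It is the larger root of $(11-2\lambda)(11-4\lambda)=1$. Hence
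\[
\kappa_1=\tfrac14\sqrt{33+\sqrt{129}}\approx1.665,\qquad \hk_1=\sqrt3\approx1.732 .
\]
The inequality remains strict for small positive $\delta_2,\delta_4,\delta_6$. Thus the nullity assumption in Theorem~\ref{main}(a) cannot be relaxed to a total of two.

\medskip\noindent{\bf Example 2.} By Lemma~\ref{rankone}, each of the following systems of six vectors is a limit of CAREs with $G,Q\succ0$.
\begin{enumerate}
\item[(i)] Orthogonal vectors, one of length $1$ and five of length $0.3$.
\item[(ii)] A unit vector orthogonal to five vectors that have squared length $1/2$ and mutual inner products $-1/8$.
\item[(iii)] The planar system in the proof of Theorem~\ref{sharp}.
\end{enumerate}
Table~\ref{tab} lists the limiting values, multiplied by $\|X\|_F$. In case (i) the bound of \cite{DLQ} is more than twice $\kappa_2$. In case (ii) even the best of the earlier bounds is too large by the factor $\sqrt{3/2}$, which exceeds the worst case $\gamma_6$ of $\kappa_*$.

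\begin{table}[ht]
\centering
\caption{The condition number $\kappa_2$ and its upper bounds in Example 2.}\label{tab}
\medskip
\begin{tabular}{|c|cccc|}
\hline
System&$\kappa_2$&$\kappa_*$&Bound of \cite{DLQ}&$(\sum_{i,k}\|M_i^TM_k\|)^{1/2}$\\
\hline\hline
(i)&1.204&1.204&2.449&1.204\\
(ii)&2.000&2.031&2.449&2.449\\
(iii)&3.864&4.243&4.243&4.732\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{secend}

The kernels of $G$ and $Q$ govern how hard the structured normwise condition numbers are to evaluate. For definite coefficients, a convex minimization in at most five variables determines $\kappa_2$ within a factor $8/7$. For singular coefficients and the default weights, the spectral norm of the derivative determines $\kappa_1$ within the sharp factor $\sqrt3$. For the CARE in general, no polynomial-time method approximates either number arbitrarily well unless P${}={}$NP.

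Three questions remain open. For six blocks we have not decided whether the best constant is $c_6$. The factor $3\gamma_m$ in Theorem~\ref{main}(c) is not claimed to be sharp. The hardness result is proved only for the CARE.

\begin{thebibliography}{99}

\bibitem{AK} P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000), 123--134.

\bibitem{BGS} G. Barbarino, N. Gillis and D. Sossa, Computing cone-constrained singular values of matrices, arXiv:2504.04069, 2025.

\bibitem{BFM} R. Bassirian, B. Fefferman and K. Marwaha, Quantum Merlin-Arthur and proofs without relative phase, Proc. ITCS, 2024.

\bibitem{BK} P. Berman and M. Karpinski, On some tighter inapproximability results, Proc. ICALP, 1999, 200--209.

\bibitem{Bie} D. Bienstock, A note on polynomial solvability of the CDT problem, SIAM J. Optim. 26 (2016), 488--498; arXiv:1406.6429.

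\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho and F. Vallentin, The positive semidefinite Grothendieck problem with rank constraint, Proc. ICALP, 2010; arXiv:0910.5765.

\bibitem{Byers} R. Byers, Numerical condition of the algebraic Riccati equation, Contemp. Math. 47 (1985), 35--49.

\bibitem{DLQ} H.-A. Diao, D. Liu and S. Qiao, Structured condition numbers and small sample condition estimation of symmetric algebraic Riccati equations, Appl. Math. Comput. 314 (2017), 80--97; arXiv:1601.03787.

\bibitem{GMMR} R. Gupta, A. Mal, G. Misra and S. K. Ray, Extreme points, positive Grothendieck constants and tensor norms, arXiv:2607.08441, 2026.

\bibitem{KH} C. Kenney and G. Hewer, The sensitivity of the algebraic and differential Riccati equations, SIAM J. Control Optim. 28 (1990), 50--69.

\bibitem{KGMP} M. Konstantinov, D.-W. Gu, V. Mehrmann and P. Petkov, Perturbation Theory for Matrix Equations, Elsevier, 2003.

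\bibitem{LR} P. Lancaster and L. Rodman, Algebraic Riccati Equations, Oxford University Press, 1995.

\bibitem{Nes} Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim. Methods Softw. 9 (1998), 141--160.

\bibitem{NBS} R. Newton, L. Balzano and P. Seiler, A frequency domain approach to bounding Riccati equation perturbations, arXiv:2609.38515, 2026.

\bibitem{Pat} G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998), 339--358.

\bibitem{Sun98} J.-G. Sun, Perturbation theory for algebraic Riccati equations, SIAM J. Matrix Anal. Appl. 19 (1998), 39--65.

\bibitem{Sun02} J.-G. Sun, Condition numbers of algebraic Riccati equations in the Frobenius norm, Linear Algebra Appl. 350 (2002), 237--261.

\bibitem{Zhou} L. Zhou, Y. Lin, Y. Wei and S. Qiao, Perturbation analysis and condition numbers of symmetric algebraic Riccati equations, Automatica 45 (2009), 1005--1011.

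\end{thebibliography}

\end{document}
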